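# Linear Convergence of Memory Gradient Curve Search for Analytic Functions with Singular Fredholm Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study curve search in a Hilbert space when the Hessian at the limit is singular. The objective is real analytic, with a bounded level set on which the gradient is Lipschitz and the Palais–Smale condition holds. Its Hessians at critical points have positive essential spectrum. We assume neither convexity, nor isolated critical points, nor a bound on the order of degeneracy. We prove that a parameter-free method, which follows the gradient flow inside the span of all stored gradients, converges linearly in the number of iterations. On a family of polynomials of corank one, its worst-case iteration count is asymptotically optimal within a factor 24 among methods whose curves stay in the level set and in the gradient span. On members of degree at least six, line searches that stay in the level set need a power of $1/\epsilon$ iterations. These counts omit the cost of tracing the curves. A second method, which is given the Lipschitz constant and solves polynomial subproblems of bounded size, reaches accuracy $\epsilon$ with bounded memory and $O(\log(1/\epsilon))$ evaluations in total. The constants depend on the problem.

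## Keywords

Unconstrained Optimization, Curve Search Method, Memory Gradient, Singular Hessian, Łojasiewicz–Simon Inequality, Convergence Rate

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in X, \tag{1}$$

where $X$ is a real Hilbert space and $f$ has gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A line search method leaves $x_k$ along a ray. A curve search method chooses a curve $y_k$ with $y_k(0)=x_k$ and a step size $\alpha_k$, and sets

$$x_{k+1}=y_k(\alpha_k). \tag{2}$$

Botsaris [2] obtained curves from differential equations such as $y'=-g(y)$. Shi and Shen [3] built them from stored directions, in the tradition of the memory and supermemory gradient methods [4] [5]. Xu, Tang and Shi [1] gave a common framework. They proved global convergence for seven step size rules, and linear convergence when the Hessian at the limit is positive definite. They also conjectured that many curve search methods outperform line search, and singled out memory gradients as promising for large problems. Their theorems cannot show such an advantage, because they hold equally for lines. The later complexity bounds in [6] also have the same order as those for lines.

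We look for the advantage where the Hessian is singular. If $f$ is analytic and its Hessian at a critical point $x^*$ is a Fredholm operator, then the Łojasiewicz–Simon inequality [7] [8] gives $c>0$ and $\theta\in[1/2,1)$ such that

$$\|g(x)\|\ge c\,|f(x)-f(x^*)|^{\theta}\quad\text{for all } x \text{ near } x^*. \tag{3}$$

For $\theta=1/2$, standard methods converge at least linearly [9] [10]. For $\theta>1/2$, the standard estimate for gradient-type descent is $f_k-f(x^*)=O(k^{-1/(2\theta-1)})$ [9].

Faster rates are known in several settings. Davis, Drusvyatskiy and Jiang [11] showed that gradient descent with adaptive steps needs $O(\log^2(1/\epsilon))$ evaluations near a minimizer with fourth-order growth; see also [12]. Newton-type methods converge linearly or superlinearly at particular kinds of singularities [13] [14]. Tensor methods of sufficiently high order converge superlinearly at degenerate minimizers [15] [16]. However, they minimize a high-order model over the whole space, and the number of gradients needed to build that model grows with the dimension. We know of no earlier linear convergence theorem for a method using only values and gradients that covers every exponent in (3) in infinite dimension.

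We prove three results under the assumptions (H1) and (H2) below, which require analyticity, a bounded level set, a Lipschitz gradient, the Palais–Smale condition and positive essential spectrum.

1. Combining the differential equation with memory gradients gives a curve search method that converges linearly in the number of iterations, for every $\theta$ (Theorem 4.1). It knows neither $\theta$ nor the kernel of the Hessian.
2. On polynomials of corank one, even degree $q\ge4$ and essential condition number $\kappa\ge2$, its worst-case iteration count has order $q\sqrt\kappa\log(1/\epsilon)$. This is optimal for curves that stay in the level set and in the gradient span. For $q\ge 6$, lines that stay in the level set need a power of $1/\epsilon$ iterations (Theorem 4.2). This proves a precise form of the conjecture in [1].
3. If the Lipschitz constant is known, linear convergence can be obtained with bounded memory and with every evaluation counted (Theorem 5.1).

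The reason is that the iterates stay near a finite-dimensional curved ravine, which is described to high accuracy by a few Taylor coefficients. Each new gradient brings the search space closer to some combination of these coefficients, and a determinant adds up the gains.

Several ingredients are borrowed. The ravine goes back to Gelfand and Tsetlin [17] and is used in [11]. The potential in Lemma 3.2 adapts that of Karimi and Vavasis [18]. Determinant and volume arguments of this type occur in linear bandits [19] and reduced basis methods [20]. The lower bounds draw on the Chebyshev argument for linear equations [21] and on Jarre's study of piecewise linear descent paths [22].

Section 2 describes the method. Sections 3 and 4 treat global convergence and the convergence rate. Section 5 gives the version with bounded memory, and Section 6 concludes.

## 2. Curve Search Method

We make two assumptions.

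**(H1).** The function $f$ is real analytic on $X$. The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded, and $g$ is $M$-Lipschitz on an open bounded convex set containing $\mathcal L$.

**(H2).** Every sequence in $\mathcal L$ along which $g\to0$ has a convergent subsequence. At every critical point in $\mathcal L$, the essential spectrum of the Hessian lies in $(0,\infty)$.

By (H1), $f$ is bounded below. By (H2), each of these Hessians is Fredholm and has finitely many nonpositive eigenvalues, counted with multiplicity. In particular, (3) holds at every critical point in $\mathcal L$.

**Definition 2.1.** The *corank* of a critical point $x^*$ is $r=\dim\ker\nabla^2f(x^*)$. If $\dim X=\infty$, let $\mu$ and $L$ be the least and greatest points of the essential spectrum of $\nabla^2f(x^*)$. The *essential condition number* is $\kappa=L/\mu$.

**Remark 1.** In finite dimension, (H1) implies (H2). An infinite-dimensional example is

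$$f(x)=\int_\Omega\Big(\tfrac12|\nabla x|^2-\tfrac\lambda2x^2+\tfrac14x^4\Big),\qquad x\in H_0^1(\Omega),$$

where $\Omega\subset\mathbb R^3$ is a bounded domain. Its gradient is the identity plus a compact map, both assumptions hold, and $\kappa=1$. Its minimizer is degenerate when $\lambda$ is the first Dirichlet eigenvalue.

Let $V_0=\{0\}$ and $V_{k+1}=\operatorname{span}\{g_0,\dots,g_k\}$. Let $P_k$ be the orthogonal projector onto $V_k$.

**Algorithm (A).**

Step 0. Take $x_0\in X$ and put $k:=0$.

Step 1. If $g_k=0$, stop.

Step 2. Define the search curve by

$$y_k'(\alpha)=-P_{k+1}\,g(y_k(\alpha)),\qquad y_k(0)=x_k. \tag{4}$$

Let $\alpha_k$ be the first $\alpha$ for which

$$\|P_{k+1}g(y_k(\alpha))\|\le\frac{\|g(y_k(\alpha))\|}{k+2}, \tag{5}$$

and put $x_{k+1}=y_k(\alpha_k)$. If there is no such $\alpha$, put $x_{k+1}=\lim_{\alpha\to\infty}y_k(\alpha)$.

Step 3. Increase $k$ by one and return to Step 1.

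**Remark 2.** The curve starts in the direction $-g_k$. The slope of $f$ along it is $-\|P_{k+1}g\|^2$, so (5) is a rule of Wolfe type. As with the exact rules of [1], the work of tracing the curve is not counted in Sections 3 and 4. We count iterations, or equivalently the number of gradient directions used.

**Definition 2.2.** A sequence $\{x_k\}$, stopped if $g_k=0$, is *admissible* if

$$x_k\in x_0+V_k,\qquad f_k-f_{k+1}\ge\frac{\|g_k\|^2}{10M},\qquad \|P_kg_k\|\le\frac{\|g_k\|}{k+1}. \tag{6}$$

**Lemma 2.1.** Under (H1), Algorithm (A) is well defined and generates an admissible sequence. The same is true of the full memory gradient method

$$x_{k+1}\in\arg\min\{f(x):x\in x_0+V_{k+1}\}. \tag{7}$$

**Proof.** Equation (4) is the gradient flow of an analytic function on a finite-dimensional affine space, and its solution stays in the bounded set $\mathcal L$. By Łojasiewicz's theorem, such a trajectory converges to a critical point of the restricted function [23]. If (5) never holds, then $\|g\|\le(k+2)\|P_{k+1}g\|=0$ at the limit. The first and third conditions in (6) therefore hold in both cases.

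Gronwall's inequality gives

$$\|g(y_k(\alpha))-g_k\|\le(e^{M\alpha}-1)\|g_k\|.$$

For $\alpha\le1/(5M)$ we thus have $\|P_{k+1}g(y_k(\alpha))\|\ge\frac34\|g_k\|$ and $\|g(y_k(\alpha))\|\le\frac54\|g_k\|$. So (5) fails on this interval, and $f$ decreases there by at least $9\|g_k\|^2/(80M)$. This proves the second condition.

The minimum in (7) is attained, gives at least the same decrease, and satisfies $P_{k+1}g_{k+1}=0$. □

For an admissible sequence and $g_k\ne0$, put

$$e_k=\frac{(I-P_k)g_k}{\|(I-P_k)g_k\|}.$$

These vectors are orthonormal, and

$$e_k\perp V_k,\qquad V_{k+1}=V_k+\mathbb Re_k,\qquad \Big\|\frac{g_k}{\|g_k\|}-e_k\Big\|\le\frac2{k+1}. \tag{8}$$

In $\mathbb R^n$ the method therefore stops within $n$ iterations. In Sections 3 and 4 we assume $\dim X=\infty$, so that the dimension cannot help.

## 3. Global Convergence

Assume (H1) and (H2), and fix a critical point $x^*\in\mathcal L$. Let $A=\nabla^2f(x^*)$, $U=\ker A$ and $W=U^\perp$, with orthogonal projectors $P_U$ and $P_W$. Identify $U$ isometrically with $\mathbb R^r$. The operator $A$ is invertible on $W$, so its pseudoinverse $A^\dagger$ is bounded.

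The analytic implicit function theorem gives an analytic map $\gamma$, defined near $0\in U$, such that

$$\gamma(0)=x^*,\qquad P_U(\gamma(u)-x^*)=u,\qquad P_Wg(\gamma(u))=0.$$

Its image is the *ravine*. Using multi-indices $\beta\in\mathbb N_0^r$, write

$$\gamma(u)-x_0=\sum_\beta u^\beta z_\beta,\qquad \|z_\beta\|\le C^{|\beta|+1}. \tag{9}$$

Only $z_0=x^*-x_0$ depends on $x_0$, and it is the only term when $r=0$. Put $u_k=P_U(x_k-x^*)$.

Finally, let $B=\psi(A)$, where $\psi(t)=\min\{\max\{t,\mu\},L\}$. Then $\mu I\preceq B\preceq LI$. The operator $B-A$ is compact, because $\psi(t)-t$ is continuous and vanishes on the essential spectrum.

**Lemma 3.1.** For every $\eta>0$ there are an open ball $N$ about $x^*$ and an integer $k_0$, depending only on $f$, $x^*$ and $\eta$, with the following property. For any admissible sequence,

$$\Big\|\frac{x_k-\gamma(u_k)}{\|g_k\|}-B^{-1}e_k\Big\|\le\eta \tag{10}$$

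holds for all but at most $k_0$ of the indices with $x_k\in N$ and $g_k\neq0$.

**Proof.** For $x$ near $x^*$, let $u=P_U(x-x^*)$ and $w=x-\gamma(u)\in W$. By continuity of the Hessian,

$$P_Wg(x)=P_W[g(x)-g(\gamma(u))]=Aw+o(\|w\|)\qquad(x\to x^*).$$

Applying $A^\dagger$ gives

$$x-\gamma(u)=A^\dagger g(x)+o(\|g(x)\|). \tag{11}$$

Choose $N$ so that the last term has norm at most $\eta\|g(x)\|/4$. By (8), replacing $A^\dagger g_k/\|g_k\|$ by $A^\dagger e_k$ causes an error of at most $\eta/4$, except for a bounded number of initial indices.

The operator

$$A^\dagger-B^{-1}=B^{-1}\big((B-A)A^\dagger-P_U\big)$$

is compact. Write it as $K_1+K_2$, where $K_1$ has finite rank and $\|K_2\|\le\eta/4$. Since the $e_k$ are orthonormal, $\sum_k\|K_1e_k\|^2$ is at most the squared Hilbert–Schmidt norm of $K_1$. Hence $\|K_1e_k\|>\eta/4$ for only a bounded number of indices. Adding the four errors proves (10). □

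Define the quadratic forms

$$\Phi_k(z)=\min_{v\in V_k}\langle B(z-v),z-v\rangle+\mu\operatorname{dist}(z,V_k)^2.$$

Then $\Phi_k^{1/2}$ is a seminorm that vanishes on $V_k$, and $\Phi_{k+1}(z)\le\Phi_k(z)\le2L\|z\|^2$.

**Lemma 3.2.** For $z=B^{-1}e_k$,

$$\Phi_k(z)\ge1/L,\qquad \Phi_{k+1}(z)\le(1-\kappa^{-1/2})\,\Phi_k(z).$$

**Proof.** Let $E=\langle Bz,z\rangle=\langle e_k,z\rangle\ge1/L$. Since $Bz\perp V_k$, the first term of $\Phi_k(z)$ equals $E$. The second is at most $E$. Thus $E\le\Phi_k(z)\le2E$.

When $e_k$ is added to the subspace, the first term decreases by at least $1/\langle Be_k,e_k\rangle\ge1/L$. The second decreases by exactly $\mu\langle z,e_k\rangle^2=\mu E^2$. The total decrease is at least

$$\frac1L+\mu E^2\ge\frac{2E}{\sqrt\kappa}\ge\frac{\Phi_k(z)}{\sqrt\kappa}.\qquad\square$$

The vector at which this contraction occurs changes with $k$. The next lemma combines the contractions.

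**Lemma 3.3.** Let $1-\kappa^{-1/2}<\tau<1$. There are $\eta>0$, an open ball $N$ about $x^*$ and an integer $k_0$, depending only on $f$, $x^*$ and $\tau$, with the following property. Take an admissible sequence, an integer $s\ge0$ and weights $\delta_\beta>0$ for $|\beta|\le s$. Let $K$ be the set of indices such that $x_k\in N$, $g_k\ne0$ and

$$\Big\|\sum_{|\beta|>s}u_k^\beta z_\beta\Big\|\le\eta\|g_k\|,\qquad \sum_{|\beta|\le s}\delta_\beta|u_k^\beta|\le\eta\|g_k\|. \tag{12}$$

Then

$$(|K|-k_0)\log\frac1\tau\le\sum_{|\beta|\le s}\log\Big(1+\frac{2L\|z_\beta\|^2}{\delta_\beta^2}\Big). \tag{13}$$

**Proof.** Take $N$ and $k_0$ from Lemma 3.1, for an $\eta$ to be fixed below. For $\xi=(\xi_\beta)_{|\beta|\le s}$ define

$$Q_k(\xi)=\Phi_k\Big(\sum_\beta\xi_\beta z_\beta\Big)+\sum_\beta\delta_\beta^2\xi_\beta^2.$$

These are positive definite forms on one finite-dimensional space, and $Q_{k+1}\preceq Q_k$.

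Let $k\in K$ satisfy (10), and choose $\xi_\beta=-u_k^\beta/\|g_k\|$. Recall that $x_k-x_0\in V_k$. By (9), (10) and (12), the vector $\sum\xi_\beta z_\beta$ differs from $B^{-1}e_k$ by an element of $V_k$ plus a vector of norm at most $2\eta$. Put $b=\Phi_k(B^{-1}e_k)^{1/2}$. Lemma 3.2 gives $b\ge L^{-1/2}$ and

$$Q_k(\xi)^{1/2}\ge b-2\sqrt{2L}\,\eta,\qquad Q_{k+1}(\xi)^{1/2}\le(1-\kappa^{-1/2})^{1/2}b+(2\sqrt{2L}+1)\eta.$$

For $\eta$ small in terms of $L$, $\kappa$ and $\tau$, it follows that $Q_k(\xi)>0$ and $Q_{k+1}(\xi)\le\tau Q_k(\xi)$.

All eigenvalues of $Q_{k+1}$ relative to $Q_k$ lie in $(0,1]$, and the least is now at most $\tau$. Hence $\det Q_{k+1}\le\tau\det Q_k$. At all other indices the determinant does not increase. Finally, $\det Q_k\ge\prod\delta_\beta^2$ for every $k$, while Hadamard's inequality gives $\det Q_0\le\prod(\delta_\beta^2+2L\|z_\beta\|^2)$. This proves (13). □

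For an infinite admissible sequence, put $f^*=\lim f_k$ and $\Delta_k=f_k-f^*>0$.

**Theorem 3.1.** Assume (H1) and (H2). For every infinite admissible sequence there are $C,c>0$ such that

$$\Delta_k+\|g_k\|^2\le C\exp\big(-c\,k^{1/(\bar r+1)}\big), \tag{14}$$

where $\bar r$ is the corank of one of its cluster points.

**Proof.** By (6), $g_k\to0$. By (H2), the cluster points form a nonempty compact set of critical points, on which $f=f^*$. Around each of them take a ball as in Lemma 3.3, for some $\tau$. Shrink it so that (3) holds, $\|u\|\le1$, and the tail of (9) beyond degree $s$ is $O((3/4)^s)$ throughout the ball. Finitely many of these balls cover the cluster set. By (H2), they contain all but finitely many iterates. Let $\bar r$ be the largest corank of their centers.

Fix one ball and $0<\epsilon\le1/2$. Choose $s=O(\log(1/\epsilon))$ so that the tail is at most $\eta\epsilon$. Put $J=\binom{r+s}{r}$ and $\delta_\beta=\eta\epsilon/J$. Then (12) holds for every iterate in the ball with $\|g_k\|\ge\epsilon$. The sum in (13) has $O(\log^r(1/\epsilon))$ terms, each of size $O(\log(1/\epsilon))$. Summing over the balls gives

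$$\#\{k:\|g_k\|\ge\epsilon\}\le C\log^{\bar r+1}(1/\epsilon).$$

Thus $\min_{j\le k}\|g_j\|\le C\exp(-ck^{1/(\bar r+1)})$. By (3), after enlarging $C$ for finitely many indices, $\Delta_j\le C\|g_j\|$ for all $j$. Since $\Delta_k$ decreases and $\|g_k\|^2\le10M\Delta_k$, we obtain (14). □

**Theorem 3.2.** Assume (H1) and (H2). An infinite sequence generated by Algorithm (A) converges to a critical point $x^*$. If (3) holds there with exponent $\theta$, then

$$\|x_k-x^*\|=o(\Delta_k^{\,b})\quad\text{for every } 0<b<1-\theta. \tag{15}$$

**Proof.** Let $x^*$ be a cluster point and $N$ a ball about it on which (3) holds. For $\alpha<\alpha_j$, inequality (5) fails. So whenever $y_j(\alpha)\in N$,

$$-\frac{d}{d\alpha}\big(f(y_j(\alpha))-f^*\big)^{1-\theta}\ge\frac{c(1-\theta)}{j+2}\,\|y_j'(\alpha)\|.$$

The path starting at $x_k\in N$, up to its first exit from $N$, therefore has length at most

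$$C\sum_{j\ge k}(j+2)\Delta_j^{1-\theta}\le C\Delta_k^{\,b}\sum_{j\ge k}(j+2)\Delta_j^{1-\theta-b}=o(\Delta_k^{\,b}).$$

The last step uses (14). If $k$ is large and $x_k$ is close to $x^*$, the path cannot leave $N$. It then has finite length and converges to $x^*$, and the same estimate gives (15). □

## 4. Convergence Rate

For $p\ge1$ define

$$\nu(r,p)=\sum_{\beta\in\mathbb N_0^r}\max\Big\{0,\,1-\frac{|\beta|}p\Big\}.$$

This function is continuous in $p$. For integer $p$ it equals $\frac1p\binom{r+p}{r+1}$.

**Lemma 4.1.** Assume (H1) and (H2). Let $x^*\in\mathcal L$ be critical, and let $p\ge1$, $c>0$ and $1-\kappa^{-1/2}<\tau<1$. There are an open ball $N$ about $x^*$ and a constant $C$ such that, for every admissible sequence and every $\epsilon\in(0,1]$,

$$\#\Big\{k:\ x_k\in N,\ \|g_k\|\ge\max\{\epsilon,\,c\|x_k-x^*\|^p\}\Big\}\le2\nu(r,p)\frac{\log(1/\epsilon)}{\log(1/\tau)}+C. \tag{16}$$

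The ball does not depend on $x_0$, and $C$ depends on $x_0$ only through an upper bound on $\|x_0\|$.

**Proof.** Apply Lemma 3.3 with $s=\lfloor p\rfloor$ and $\delta_\beta=\delta\epsilon^{1-|\beta|/p}$. Consider an index counted in (16). The tail of (9) is $O(\|x_k-x^*\|^{s+1})$ and $s+1>p$, so the first condition in (12) holds if $N$ is small. Moreover,

$$\delta_\beta|u_k^\beta|\le\delta\|g_k\|^{1-|\beta|/p}\big(\|g_k\|/c\big)^{|\beta|/p}=\delta c^{-|\beta|/p}\|g_k\|.$$

The second condition therefore holds for a small $\delta$ independent of $\epsilon$. The right side of (13) is at most $2\nu(r,p)\log(1/\epsilon)+O(1)$. □

**Theorem 4.1.** Assume (H1) and (H2), and let Algorithm (A) generate an infinite sequence with limit $x^*$. Let $r$, $\kappa$ and $\theta$ belong to $x^*$. Put $p=\theta/(1-\theta)$ and $\nu=\nu(r,p)$. Then

$$\limsup_{k\to\infty}(f_k-f^*)^{1/k}\le\Big(1-\frac1{\sqrt\kappa}\Big)^{1/(2\theta\nu)},\qquad \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\Big(1-\frac1{\sqrt\kappa}\Big)^{1/(2p\nu)}. \tag{17}$$

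Thus the convergence is R-linear, and it is R-superlinear if $\kappa=1$.

**Proof.** Fix $p'>p$ and $\tau\in(1-\kappa^{-1/2},1)$. By (3) and (15) with $b=\theta/p'$, we have $\|g_k\|\ge\|x_k-x^*\|^{p'}$ for all large $k$. Apply Lemma 4.1 with $\epsilon=\min_{j\le k}\|g_j\|$. All but a bounded number of the indices $0,\dots,k$ are counted in (16). Hence

$$\min_{j\le k}\|g_j\|\le C\tau^{k/(2\nu(r,p'))}.$$

By (3) and monotonicity, $\Delta_k\le C(\min_{j\le k}\|g_j\|)^{1/\theta}$. Take $k$-th roots, and then let $p'\downarrow p$ and $\tau\downarrow1-\kappa^{-1/2}$. This proves the first inequality. The second follows from (15). □

For $\theta=1/2$ we have $\nu=1$, and the first bound is the accelerated factor $1-\kappa^{-1/2}$. For $r=1$ and $\theta=1-1/q$ with $q$ an integer, we have $2\theta\nu=q-1$. In that case degeneracy of order $q$ multiplies the iteration bound by $q-1$.

The method (7) is known to be worst-case optimal for smooth convex functions [24]. The next result describes it at degenerate points.

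**Corollary 4.1.** Assume (H1) and (H2). Suppose that every cluster point of an infinite admissible sequence is an isolated critical point. Then $\Delta_k$ and $\|g_k\|$ tend to zero R-linearly. In particular, this applies to (7).

**Proof.** The cluster set is compact and discrete, hence finite. At each of its points, the analytic function $u\mapsto\|g(\gamma(u))\|^2$ on $\mathbb R^r$ has an isolated zero at the origin. By Łojasiewicz's inequality [25], $\|g(\gamma(u))\|\ge c\|u\|^p$ near the origin, for some $p\ge1$. By (11), $\|x-\gamma(u)\|\le C\|g(x)\|$. Together these give $\|g(x)\|\ge c'\|x-x^*\|^p$ near $x^*$.

Summing (16) over the cluster points shows that only $O(\log(1/\epsilon))$ indices have $\|g_k\|\ge\epsilon$. Conclude as in the proof of Theorem 3.1. □

We turn to lower bounds. A *search path with $k$ iterations* is a chain of continuous curves $y_0,\dots,y_{k-1}$ in $\mathcal L$, where $y_j$ joins $x_j$ to $x_{j+1}$. Every method that descends along its curves generates such a path. Steps that jump over a ridge higher than $f(x_0)$ are not covered.

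**Theorem 4.2.** Let $\kappa>1$ and $q=2m+2$ with $m\ge1$ an integer. Put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell=-\log(1-\kappa^{-1/2}).$$

There is a polynomial $f\ge0$ of degree $q$ on a Hilbert space that satisfies (H1) and (H2) for every $x_0$. Its only critical point has value $0$, corank one, essential condition number $\kappa$ and exponent $\theta=1-1/q$. As $\epsilon\to0$, the following statements hold.

(i) From every $x_0$ with $f(x_0)\le1$, Algorithm (A) reaches $f\le\epsilon$ within $\big(\frac{q-1}{\ell}+o(1)\big)\log\frac1\epsilon$ iterations, uniformly in $x_0$.

(ii) There is an $x_0$ with $f(x_0)=2\epsilon$ such that every search path that reaches $f\le\epsilon$, and has $y_j\subset x_0+V_{j+1}$ for all $j$, uses at least $\big(\frac{q-2}{8\log(1/\rho)}-o(1)\big)\log\frac1\epsilon$ iterations.

(iii) Let $1\le d<m$. From the same $x_0$, every search path that reaches $f\le\epsilon$, with each curve in an affine subspace of dimension $d$, uses at least $c\,\epsilon^{\frac1q-\frac1{2d+2}}$ iterations.

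Since $\log(1/\rho)\le2\ell$ and $q\ge4$, the leading constants in (i) and (ii) differ by a factor of at most 24. Part (iii) allows arbitrary directions, and $d=1$ is line search.

**Proof.** Let $\omega$ be the arcsine probability measure on $[1,\kappa]$. On $X=\mathbb R\times L^2(\omega)^m$ define

$$f(u,v)=u^q+\frac12\sum_{j=1}^m\int t\Big(v_j(t)-\frac{u^j}t\Big)^2d\omega(t).$$

The change of variables $\tilde v_j=v_j-u^j/t$ and its inverse are polynomial maps. So on bounded sets, $\|g\|$ is comparable to $|u|^{q-1}+\|\tilde v\|$. On each level set this gives

$$\|g(x)\|\ge c\|x\|^{q-1},\qquad \|g(x)\|\ge cf(x)^{1-1/q}. \tag{18}$$

The Hessian at the origin has a one-dimensional kernel and is a finite rank perturbation of multiplication by $t$. The stated properties of $f$ follow.

*Part (i).* Apply Lemma 4.1 with $p=q-1$, so that $\nu=q/2$. By (6) and (18), the number of iterates outside $N$ is bounded uniformly in $x_0$. An iterate with $f_k>\epsilon$ has $\|g_k\|\ge c\epsilon^{1-1/q}$. There are therefore at most $(q-1)\log(1/\epsilon)/\log(1/\tau)+C$ such iterates. Let $\tau\downarrow1-\kappa^{-1/2}$.

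*Part (ii).* Put $\sigma=(2\epsilon)^{1/q}$ and $x_0=(\sigma,(\sigma^j/t)_{j=1}^m)$. On $\mathcal L$ we have

$$|u|\le\sigma,\qquad \sum_{j=1}^m\|tv_j-u^j\|^2\le2\kappa\sigma^q. \tag{19}$$

A path that reaches $f\le\epsilon$ passes through every value $u\in[2^{-1/q}\sigma,\sigma]$.

Suppose it has $k$ iterations, and let $\pi_i$ be the $v$-component of $x_i-x_0$. The $v$-component of $g_i$ is $t\pi_i$ plus a constant vector. Define

$$S=\mathbb R^m+\operatorname{span}\{t\pi_0,\dots,t\pi_{k-1}\}.$$

Then $\dim S\le m+k$, and $S$ contains the $v$-component of $x-x_0$ for every $x$ on the path. By induction, its elements are vector polynomials of degree less than $k$.

Choose distinct $s_1,\dots,s_m\in[2^{-1/q},1)$, independently of $\epsilon$. At a point of the path with $u=s_i\sigma$, (19) gives $\pi\in S$ with

$$\big\|t\pi-\big((s_i^j-1)\sigma^j\big)_{j=1}^m\big\|\le C\sigma^{m+1}.$$

The matrix $(s_i^j-1)$ is invertible, since a nonzero polynomial of degree at most $m$ cannot vanish at $1,s_1,\dots,s_m$. Taking linear combinations, we obtain an $m\times m$ matrix $\Pi(t)$ with columns in $S$ such that column $j$ of $I-t\Pi(t)$ has $L^2(\omega)$-norm at most $C\sigma^{m+1-j}$.

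Let $\chi(t)=\det(I-t\Pi(t))$. Expansion in Chebyshev polynomials shows that the maximum on $[1,\kappa]$ of a polynomial of degree at most $k$ is at most $\sqrt{2k+1}$ times its $L^2(\omega)$-norm. Hadamard's inequality then gives

$$\max_{[1,\kappa]}|\chi|\le C(2k+1)^{m/2}\sigma^{m(m+1)/2}=C(2k+1)^{m/2}(2\epsilon)^{m/4}. \tag{20}$$

We claim that $\deg\chi\le m+k$. Define $T\pi=(\pi-\pi(0))/t$ and $E\pi=\pi(0)$. The space $S$ is invariant under $T$, because $T(t\pi_i)=\pi_i\in S$. On $S$ the map $T$ is nilpotent, and $\pi(\lambda)=E(I-\lambda T)^{-1}\pi$ for real $\lambda$. Let $Y:\mathbb R^m\to S$ map the coordinate vectors to the columns of $\Pi$. Since $\det(I-\lambda T)=1$, Sylvester's determinant identity gives

$$\chi(\lambda)=\det\big(I-\lambda E(I-\lambda T)^{-1}Y\big)=\det\nolimits_S\big(I-\lambda(T+YE)\big).$$

This proves the claim.

Since $\chi(0)=1$, Chebyshev's extremal theorem now gives $\max_{[1,\kappa]}|\chi|\ge\rho^{m+k}$. Comparison with (20) proves (ii), because $m/4=(q-2)/8$.

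*Part (iii).* Consider the linear functionals $\Lambda_j(x)=\int tv_j\,d\omega$ for $1\le j\le d+1$. On an affine subspace of dimension $d$ they satisfy a relation $c_0+\sum_{j\ge1}c_j\Lambda_j=0$ with $\max_{j\ge1}|c_j|=1$. Let $I\subset[-1,1]$ be the interval of $u$-values of one curve. By (19),

$$\Big|\sum_{j=0}^{d+1}c_ju^j\Big|\le C\sigma^{q/2}\qquad(u\in I).$$

Lagrange interpolation at $d+2$ equally spaced points of $I$ yields $|I|^{d+1}\le C\sigma^{q/2}$. These intervals must cover $[2^{-1/q}\sigma,\sigma]$, so there are at least $c\,\sigma^{1-q/(2d+2)}$ of them. This is (iii). □

## 5. An Implementable Version

### 5.1. How to Choose the Memory

Algorithm (A) stores every gradient, and its curves may be expensive to trace. We now store only the endpoints of long runs of gradient descent. These lie very close to a finite-dimensional manifold, so a bounded number of them will suffice. Tracing the curve is replaced by minimizing a polynomial model on their affine hull. The resulting moves need not follow descent curves.

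In this section $X$ may have any dimension, and $M$ is known. Let $G(y)=y-g(y)/(2M)$.

**Procedure (S).** The input is a point $x\in\mathcal L$ with $g(x)\ne0$ and an integer $a\ge2$. Put

$$R=\min\{1/8,\ \|g(x)\|^{1/(a-1)}\},\qquad F(y)=f(y)+R^a\|y-x\|.$$

Let $\mathcal B$ be the closed ball of radius $R$ about $x$, and set $y:=x$. For $i=1,\dots,2^a$, perform the following two steps.

Step 1. Repeat $\lceil a^2\log(1/R)\rceil$ times: if $\|g(y)\|\le4R^a$, return $y$ with *success*; otherwise set $y:=G(y)$, and if $y\notin\mathcal B$, return $y$ with *failure*.

Step 2. Store $w_i:=y$, and let $\mathcal A_i$ be the affine hull of $x,w_1,\dots,w_i$. In orthonormal coordinates on $\mathcal A_i$ centered at $x$, interpolate $f$ at the points $R\beta/(2a)$, $|\beta|\le2a$, by a polynomial $\hat f$ of total degree at most $2a$. Find a point $\hat y$ that minimizes $\hat f+R^a\|\cdot-x\|$ on $\mathcal A_i\cap\mathcal B$ to within $R^{2a+1}$. If $F(\hat y)<F(y)$, set $y:=\hat y$.

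If the loop ends, return $y$ with *failure*.

The minimization in Step 2 has at most $2^a$ variables and requires no further evaluations of $f$.

**Algorithm (B).**

Step 0. Take $x_0\in X$, and put $k:=0$ and $\bar a:=2$.

Step 1. If $g_k=0$, stop.

Step 2. Run Procedure (S) from $x_k$ for $a=2,\dots,\bar a$ until a run succeeds, and let $x_{k+1}$ be its output. If all runs fail, let $x_{k+1}$ be an output with the least value of $f$, and increase $\bar a$ by one.

Step 3. Increase $k$ by one and return to Step 1.

### 5.2. Number of Evaluations

We use the center-unstable manifold theorem ([26], Section 5) in the following form. Let a smooth map on a Hilbert space $U\oplus W$ have a fixed point $x^*$, where $\dim U<\infty$. Suppose that its derivative $D$ at $x^*$ is invertible, preserves $U$ and $W$, and satisfies $\|(D|_U)^{-1}\|\le1$ and $\|D|_W\|<1$. Then for each integer $s\ge1$ there is a $C^s$ map $h$ from a neighborhood of $0\in U$ into $W$, with $h(0)=0$, whose graph $\{x^*+u+h(u)\}$ is locally invariant.

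**Theorem 5.1.** Assume (H1) and (H2), with $M$ known. Algorithm (B) either stops at a critical point or converges to a critical point $x^*$. The number of stored vectors and the size of the polynomial subproblems remain bounded. An iterate with $\|g_k\|\le\epsilon$ and $\|x_k-x^*\|\le\epsilon$ is obtained after $O(\log(1/\epsilon))$ gradient evaluations and $O(\log\log(1/\epsilon))$ function evaluations and subproblems. The bounds may depend on $f$, $x_0$ and $M$.

**Proof.** Suppose that the sequence is infinite.

*Descent.* A gradient step is taken only when $\|g(y)\|>4R^a$. The descent lemma then gives

$$F(G(y))\le F(y)-\frac{3\|g(y)\|^2}{8M}+\frac{R^a\|g(y)\|}{2M}\le F(y)-\frac{\|g(y)\|^2}{4M}\le F(y)-\frac{4R^{2a}}M. \tag{21}$$

Thus $F(y)$ never increases during a run. The first gradient step is always taken, since $\|g(x)\|\ge R^{a-1}\ge8R^a$. As $f\le F$ and $F(x)=f(x)$, we obtain $f_{k+1}\le f_k-\|g_k\|^2/(4M)$. Hence $f_k\downarrow f^*$ and $g_k\to0$.

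*Boundedness of $\bar a$.* Suppose that all runs fail at infinitely many iterations. By (H2), along a subsequence of these iterations $x_k$ tends to a critical point $x^*$ with $f(x^*)=f^*$. Let $\theta$ be its exponent in (3).

In this proof, let $U$ be the span of the eigenvectors of $\nabla^2f(x^*)$ with nonpositive eigenvalues, let $n_0=\dim U$, and let $W=U^\perp$. The derivative $D=I-\nabla^2f(x^*)/(2M)$ satisfies the hypotheses of the manifold theorem. Fix $\zeta$ with $\|D|_W\|<\zeta<1$. Choose $a$ so large that, with $J=\binom{n_0+4a}{n_0}$,

$$\frac{a-1}\theta>a+1,\qquad a\log\frac1\zeta\ge4,\qquad 2^a\ge2J. \tag{22}$$

Since $\bar a\to\infty$, the run with this $a$ is performed and fails at all late iterations of the subsequence. Along them, $R=\|g_k\|^{1/(a-1)}\to0$. All constants below are independent of $k$.

Suppose that the run returns a point $y\notin\mathcal B$. Then $F(y)\le f_k$ gives

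$$f^*\le f_{k+1}\le f(y)\le f_k-R^{a+1}.$$

But (3) and (22) give $f_k-f^*=O(R^{(a-1)/\theta})=o(R^{a+1})$. So for large $k$ the run stays in $\mathcal B$, completes its loop, and produces $w_1,\dots,w_{2J}$. We estimate the volume of the parallelepiped spanned by the vectors $w_i-x_k$ in two ways.

For the lower bound, put $\mathcal A_0=\{x_k\}$. The interpolation nodes determine polynomials of degree $2a$ uniquely. By Taylor's theorem and scaling, $|\hat f-f|=O(R^{2a+1})$ on $\mathcal A_i\cap\mathcal B$. Step 2 of the procedure and (21) therefore give

$$F(w_i)\le\min_{\mathcal A_{i-1}\cap\mathcal B}F+O(R^{2a+1})-\frac{4R^{2a}}M.$$

The orthogonal projection of $w_i$ onto $\mathcal A_{i-1}$ lies in $\mathcal B$, and $F$ is $1$-Lipschitz on $\mathcal B$ for large $k$. Hence $\operatorname{dist}(w_i,\mathcal A_{i-1})\ge3R^{2a}/M$. The volume is the product of these distances, so

$$\text{volume}\ge cR^{4aJ}. \tag{23}$$

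For the upper bound, take a locally invariant graph of $G$ with $h\in C^{4a}$. For $y=x^*+u+v$ with $u\in U$ and $v\in W$, put $d(y)=\|v-h(u)\|$ and $y'=x^*+u+h(u)$. As $y\to x^*$,

$$G(y)-G(y')=D(v-h(u))+o(d(y)).$$

The first term on the right lies in $W$, the point $G(y')$ lies on the graph, and $h$ is Lipschitz. Hence $d(G(y))\le\zeta d(y)$ near $x^*$. By (22) and the number of steps in Step 1, $d(w_i)\le R^{4a}$ for large $k$.

Expand $h$ to degree $4a-1$ about the $U$-component of $x_k-x^*$. Since $w_i\in\mathcal B$, each $w_i-x_k$ is within $O(R^{4a})$ of a value of one $X$-valued polynomial of degree less than $4a$ in $n_0$ variables. The coefficients of this polynomial span a space of dimension at most $J$. So the linear map with columns $w_i-x_k$ has its $J$ largest singular values of size $O(R)$ and its other $J$ of size $O(R^{4a})$. Thus

$$\text{volume}\le CR^{J+4aJ}.$$

This contradicts (23) as $R\to0$. Therefore $\bar a$ is eventually constant, which bounds the memory and the size of the subproblems.

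*Counting.* Every late iteration has a successful run, so

$$\|g_{k+1}\|\le4\|g_k\|^{1+1/\bar a},\qquad \|x_{k+1}-x_k\|\le\|g_k\|^{1/\bar a}.$$

Hence $\log(1/\|g_k\|)$ eventually grows at least geometrically. The iterates converge to a critical point $x^*$, and $\|x_k-x^*\|=O(\|g_k\|^{1/\bar a})$.

It suffices to continue until $\|g_k\|\le c\epsilon^{\bar a}$, which takes $O(\log\log(1/\epsilon))$ iterations. A late iteration uses $O(1)$ function values and subproblems, and $O(\log(1/\|g_k\|))$ gradients. By geometric growth, the gradient counts add up to $O(\log(1/\epsilon))$. □

## 6. Conclusions

Under (H1) and (H2), a singular Hessian does not force sublinear convergence, even in infinite dimension. For Algorithm (A), the Łojasiewicz exponent affects only the factor of a linear rate. On the corank one family of Theorem 4.2, its worst-case iteration count is optimal up to an absolute constant among search paths in the gradient span. Search paths made of lines need a power of $1/\epsilon$ iterations on this family once $q\ge6$. Algorithm (B) shows that a linear rate remains possible when the memory is bounded and all evaluations are counted.

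The results have limitations. The limit is a critical point and need not be a minimizer. The constant $\nu$ grows quickly with the corank, and we have proved sharpness only for corank one. Algorithm (B) assumes exact arithmetic and has very large constants, and we make no claim about its practical performance. It remains to find the best dependence on the corank, and to obtain a linear rate with inexpensive subproblems.
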